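# When do low-fee transactions affect the confirmation of high-fee transactions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasahara and Kawahara modeled transaction confirmation as a priority queue with Poisson arrivals and batch service, in which mining pauses while no transaction is waiting. Their formula for the mean confirmation time assumes that low-fee transactions have no effect on high-fee ones. In this paper, we determine this effect exactly, for every maximum block size $b$ and every block-generation time with finite variance. Low-fee traffic can shorten the mean confirmation time of the high class, by a factor of at most two, and its effect increases with its volume. We then ask when the effect vanishes. If two low-fee arrival rates give the high class the same confirmation-time distribution, the block-generation time must be exponential. For even $b$, the mean alone forces this conclusion: unless the block-generation time is exponential, the formula is exact for only finitely many high-fee arrival rates. This is false for $b=1$. For odd $b\ge3$ we prove a slightly weaker version, under a regularity condition when $b\ge5$.

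## 1. Introduction

A blockchain confirms transactions in blocks of limited size, and miners give the available space to the transactions that pay the most. A cheap transaction never takes the place of an expensive one. It is therefore customary to compute the confirmation time of a fee class after deleting all cheaper classes from the model.

The queueing model of Kasahara and Kawahara [1] has a feature that puts this step in doubt. Its server stops when the system is empty, and the next arrival, of any class, starts a new block. Later arrivals may join that block. A low-fee transaction can thus start a block in which a high-fee transaction is confirmed.

The authors of [1] noticed this and presented their priority formula as an approximation. They argued that it is accurate under high utilization, and their simulations suggested that it is exact for exponential block-generation times. The second observation follows from the memoryless property. Its converse does not seem to have been considered. *Is the exponential distribution the only one under which high-fee users are unaffected by low-fee traffic?* The answer tells us whether the customary step remains valid for a ledger that skips empty blocks and does not use memoryless mining.

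In this paper, we study this question for block-generation times with finite variance. We first show that all lower classes together act on the higher ones through a single number, the idle probability. This gives the exact form of the priority formula. Its error grows, rather than shrinks, when utilization is raised by low-fee traffic.

We then prove the converse in two forms. In distribution, it holds for every block size and needs only one pair of traffic levels. For the mean, it fails when $b=1$ but holds for every even $b$, which covers all block sizes used in [1]. It also holds for $b=3$, and for other odd $b\ge 5$ under a condition on the block-generation time near zero.

Section 2 discusses earlier work and Section 3 describes the model. The theorems are stated in Section 4 and illustrated in Section 5. Section 6 concludes, and the appendices contain the proofs.

## 2. Related Work

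Bailey [2] analyzed the batch-service queue whose server never stops, using the roots of a characteristic equation. The book [3] treats this queue and variants with an idle server. We use this classical analysis in Appendix A.1.

The closest work is [1]. It gives the exact mean confirmation time without priorities, and an approximate recursion for priority classes. Kawase and Kasahara [4] study a variant in which an arrival cannot join the block being mined. For exponential block-generation times, Huberman, Leshno and Moallemi [5] derive delays and equilibrium fees, and [6, 7] compute confirmation times from a given backlog.

Seo and Kim [8] extend [5] to general block-generation times. Their server produces empty blocks, so lower classes have no effect by construction. Kılıç and Akar [9] let miners wait for a high-fee backlog, but their low-fee transactions form an infinite reservoir and do not trigger mining. We know of no exact treatment of the priority model of [1] with a general block-generation time.

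Our mixture formula is in the spirit of the decompositions for queues with vacations [10]. Comparing a queue with the exponential case through mean residual life is an idea of Marshall [11]. Other queueing characterizations of the exponential distribution use departure processes [12] or blocking times [13].

## 3. Summary of the Model

Block-generation times are i.i.d. copies of $S>0$, with distribution function $G$ and Laplace–Stieltjes transform $G^*$. We choose the time unit so that $E[S]=1$, and we assume throughout that
$$r=E[S^2]/2<\infty .$$
Thus $r\ge 1/2$, and "exponential" means $G(x)=1-e^{-x}$. We write
$$\bar G=1-G,\qquad \bar G_e(y)=\int_y^\infty \bar G(x)\,dx,\qquad h=\bar G_e-\bar G .$$
The distribution $G$ is *new better than used in expectation* (NBUE) if $h\le0$, and *new worse than used in expectation* (NWUE) if $h\ge0$.

Transactions of classes $1,\dots,c$ arrive in independent Poisson streams with rates $\lambda_1,\dots,\lambda_c$. Class 1 has the highest priority. We put $\bar\lambda_i=\lambda_1+\dots+\lambda_i$ and assume $\lambda=\bar\lambda_c<b$. A completed block removes the $b$ highest-ranked transactions then present, or all of them if there are fewer. Within a class, earlier arrivals rank higher. Let $T_k$ be the stationary confirmation time of class $k$. Stationary distributions are understood as long-run averages.

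In the model of [1], which we call the *on-demand system*, mining pauses whenever the system is empty. In the *nonstop system* of [2, 8], mining never pauses. For a single class with arrival rate $a\in(0,b)$, we define:

- $f(a)$ and $P_0(a)$, the mean confirmation time and the idle probability of the on-demand system, both computed in [1];
- $v(a)$ and $\eta(a)$, the mean confirmation time and the fraction of non-full blocks of the nonstop system.

Finally, let
$$F_i=\frac1{\bar\lambda_i}\sum_{k\le i}\lambda_kE[T_k]$$
be the mean confirmation time of the top $i$ classes in the on-demand system. Then $E[T_1]=F_1$, and $E[T_i]=(\bar\lambda_iF_i-\bar\lambda_{i-1}F_{i-1})/\lambda_i$ for $i\ge2$. The recursion in Theorem 2 of [1] is equivalent to the approximation $F_i\approx f(\bar\lambda_i)$.

## 4. Priority Queueing Analysis

### 4.1 Exact Transaction-Confirmation Time

Fix $i$ and put $a=\bar\lambda_i$. For $k\le i$, let $T_k^{\rm del}$ be the class-$k$ confirmation time in the on-demand system with classes $i+1,\dots,c$ deleted. Let $T_k^{\rm ns}$ be the class-$k$ confirmation time in the nonstop system.

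**Theorem 1.** *The function $P_0$ is strictly decreasing on $(0,b)$ and tends to $0$ at $b$. With $\theta=P_0(\lambda)/P_0(a)$, we have for $k\le i$*
$$\Pr\{T_k\le x\}=\theta\Pr\{T_k^{\rm del}\le x\}+(1-\theta)\Pr\{T_k^{\rm ns}\le x\}.\tag{1}$$
*In particular,*
$$F_i=f(a)+\{P_0(a)-P_0(\lambda)\}\,\Delta(a),\tag{2}$$
*where*
$$\Delta(a)=v(a)-\frac1{\eta(a)}=\frac{f(a)}{1-P_0(a)}-\frac1{aP_0(a)} .$$

*Proof.* See Appendix A.2.

The exact means therefore need only the quantities $f$ and $P_0$ of [1]. The next theorem describes the direction and size of the correction.

**Theorem 2.** *Let $0<a<b$.*

*(a) If $G$ is NBUE and not exponential, then $\Delta(a)<0$. If $G$ is NWUE and not exponential, then $\Delta(a)>0$.*

*(b) For every $G$, and all arrival rates with $\bar\lambda_i=a$,*
$$\max\Big\{\frac12,\frac a{a+2}\Big\}\le\frac{F_i}{f(a)}\le1+\frac1a .$$

*(c) As $\lambda\uparrow b$ and then $a\downarrow0$, the ratio $F_i/f(a)$ tends to $r$. Hence, for every $b$, the constant $1/2$ is sharp and no constant upper bound holds for all $G$.*

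*Proof.* See Appendix A.3.

**Remark.** For fixed $a$ with $\Delta(a)\ne0$, the error $|F_i-f(a)|$ is strictly increasing in $\lambda$. By (b) and (c), a large load of the *upper* classes guarantees a small relative error, whereas a large total load does not.

### 4.2 Characterization of the Exponential Distribution

We now consider two classes, H and L, with $\lambda_H\in(0,b)$.

**Theorem 3.** *Fix $b\ge1$ and $\lambda_H$. If $T_H$ has the same distribution for two different values of $\lambda_L\in[0,b-\lambda_H)$, then $G$ is exponential. Conversely, if $G$ is exponential, the distribution of $T_H$ does not depend on $\lambda_L$.*

*Proof.* See Appendix A.4.

The formula of [1] concerns only the mean, which carries much less information. Define
$$Z=\{a\in(0,b):\Delta(a)=0\}.$$
By (2), when $\lambda_L>0$ the formula $E[T_H]=f(\lambda_H)$ is exact if and only if $\lambda_H\in Z$. For exponential $G$, we have $Z=(0,b)$.

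**Theorem 4.** *Suppose that $G$ is not exponential.*

*(a) If $b=1$, then $Z=(0,1)$ when $r=1$, and $Z$ is empty otherwise.*

*(b) If $b$ is even, then $Z$ is finite. The same holds for every $b$ when $r\ne1$.*

*(c) Let $b\ge3$ be odd. If $b\ge5$, assume also that*
$$G(x)-(1-e^{-x})\sim Cx^\alpha\quad(x\downarrow0)\qquad\text{for some }C\ne0,\ \alpha>0.\tag{3}$$
*Then $Z\cap[\varepsilon,b)$ is finite for every $\varepsilon>0$.*

*Proof.* See Appendix B.

Condition (3) holds for all non-exponential phase-type, gamma and Weibull distributions. It also holds whenever $G(x)=o(x)$, as for constant and lognormal times. Part (b) needs no assumption beyond finite variance: its proof shows that exactness itself forces all higher moments to be finite.

## 5. Numerical Examples

### 5.1 Large Blocks and Rare High-Fee Transactions

Let $b\to\infty$ with the rates fixed. Then $\eta\to1$ and $v\to r$, so
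$$E[T_H]\to\frac{1+r\lambda}{1+\lambda}.$$
The table shows this limit for $\lambda_H=0.1$. The approximation of [1] gives the first entry of each row for every $\lambda_L$.

| Block-generation time | $\lambda_L=0$ | $1$ | $10$ | $100$ |
|---|---|---|---|---|
| Constant ($r=1/2$) | 0.955 | 0.738 | 0.545 | 0.505 |
| Exponential ($r=1$) | 1.000 | 1.000 | 1.000 | 1.000 |
| Gamma with shape $1/3$ ($r=2$) | 1.091 | 1.524 | 1.910 | 1.990 |

In contrast, the Bitcoin data of [1] have $0.90466\times544.09\approx492$ H-class arrivals per block. At this load, Theorem 2(b) shows that $E[T_H]$ is within $0.41\%$ of $f(\lambda_H)$ for every $G$ with finite variance.

### 5.2 A Change of Sign

Let $S=1/2$ with probability $4/5$, and $S=3$ with probability $1/5$. Then $r=1$, so the formula of [1] is exact at all rates when $b=1$.

For $b=2$, put $a=s/(1+\sqrt{G^*(s)})$. By (10) below, $\Delta(a)$ has the sign of $1-(1+s)G^*(s)$. This quantity is about $-0.0015$ at $s=1/2$, where $a\approx0.275$, and about $0.0096$ at $s=1$, where $a\approx0.587$. Low-fee traffic thus helps the H class at the first rate and delays it at the second. By continuity, the finite set in Theorem 4(b) can be nonempty.

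## 6. Conclusion

We determined how lower classes affect higher ones in the model of [1], for block-generation times with finite variance. In distribution, the effect vanishes only in the exponential case. In the mean, it vanishes at all rates only in that case, provided that $b$ is even or $b=3$. For odd $b\ge5$, we have not excluded a non-exponential distribution that has $r=1$, violates (3), and makes the mean formula exact at all rates. This case remains open.

## Appendix A. Proofs of Theorems 1–3

### A.1 Classless Systems

Fix $a\in(0,b)$. Let $A$ be the number of arrivals during $S$, with generating function $A(z)=G^*(a-az)$. Note that
$$|A(z)|\le G^*(a-a\operatorname{Re}z)<1\qquad(|z|\le1,\ z\ne1).\tag{4}$$
We use the following standard fact [14]. If $A'(1)<b$ and $z_0=1$ is the only zero of $z^b-A(z)$ on the unit circle, then there are exactly $b-1$ zeros in the open unit disc, counted with multiplicity. Denote them by $z_1,\dots,z_{b-1}$, and put $R(z)=\prod_{j=1}^{b-1}(z-z_j)$.

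In the nonstop system, the stationary number $W$ left behind by a block satisfies $W\overset d=(W+A-b)^+$, with $W$ and $A$ independent. We have $E[W]<\infty$ because $E[A^2]<\infty$ [15, Ch. X]. Put $p_k=\Pr\{W+A=k\}$, so that $\eta=\sum_{k<b}p_k$. Taking generating functions gives
$$W(z)\{z^b-A(z)\}=\sum_{k<b}p_k(z^b-z^k)=\eta\,(z-1)R(z).\tag{5}$$
The second equality holds because the middle polynomial vanishes at $z_0,\dots,z_{b-1}$. Differentiating at $1$, we get $b-a=\sum_{k<b}(b-k)p_k=\eta R(1)$. Hence
$$1-a/b\le\eta\le b-a.\tag{6}$$
The number present at a random time is $W$ plus the arrivals during the elapsed generation time. Its generating function $Q$ and Little's formula give
$$Q(z)=W(z)\frac{1-A(z)}{a(1-z)},\qquad v=\frac{E[W]}a+r.\tag{7}$$

In the on-demand system, the number $Y$ present when a block generation starts evolves by $Y\mapsto\max(Y+A-b,1)$. Therefore $Y\overset d=W+1$. A block empties the system with probability $\Pr\{Y+A\le b\}=\eta$, and an idle period has mean $1/a$. If $P(z)$ denotes the generating function of the number present at a random time, it follows that
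$$P_0=\frac\eta{a+\eta},\qquad P(z)=P_0+(1-P_0)zQ(z),\qquad f=\frac{av+1}{a+\eta}.\tag{8}$$
These identities show that the two expressions for $\Delta$ in Theorem 1 agree, and that $v-f=P_0\Delta$.

### A.2 Proof of Theorem 1

Call the classes $1,\dots,i$ *upper*. The *state* is either "idle", or the numbers of transactions in the upper classes together with the remaining generation time.

Call a block *clearing* if it leaves no upper transaction behind. A *run* begins when mining starts after a clearing block, and ends with the next clearing block. A run is of type I if it begins with an upper arrival that ends an idle period. Otherwise it begins with no upper transaction present, and is of type II.

Mining does not pause during a run, and lower classes take no space from upper ones. Hence the expected occupation measure of the state during a run depends only on its type. Denote these measures by $M_{\rm I}$ and $M_{\rm II}$. Then $M_{\rm I}$ is the occupation measure of a busy period of the system with lower classes deleted. Likewise, $M_{\rm II}$ is that of a cycle between clearing blocks of the nonstop system.

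A regeneration cycle of the full system consists of an idle period and a busy period, and has finite mean because $\lambda<b$. Its first run is of type I with probability $a/\lambda$. All its other runs are of type II. Let $\kappa$ be the mean number of type II runs in a cycle. By the strong Markov property at the starts of runs, the expected occupation measure of a cycle is
$$\frac1\lambda\delta_{\rm idle}+\frac a\lambda M_{\rm I}+\kappa M_{\rm II}
=\frac a\lambda\Big(\frac1a\delta_{\rm idle}+M_{\rm I}\Big)+\kappa M_{\rm II}.$$

After normalization, this shows that the stationary state distribution is a mixture of those of the deleted and nonstop systems. Only the former gives mass to "idle", so its weight is $\theta=P_0(\lambda)/P_0(a)$. If $\lambda>a$, then $\kappa\ge1-a/\lambda>0$, and so $\theta<1$. Thus $P_0$ is strictly decreasing. Its limit at $b$ follows from (6) and (8).

Poisson arrivals see the stationary state. Given that state, the confirmation time of an upper arrival has the same distribution in all three systems, since mining cannot pause before it leaves. This proves (1). Taking means gives $F_i=\theta f(a)+(1-\theta)v(a)$, and (2) follows from $v-f=P_0\Delta$. ∎

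### A.3 An Integral Formula and Proof of Theorem 2

We write $g[x_0,\dots,x_n]$ for a divided difference, with repeated nodes allowed. We use three standard properties [16].

- **(D1)** For $g(x)=x^{n+m}$ with $m\ge0$, it is the coefficient of $t^m$ in $\prod_j(1-x_jt)^{-1}$. It is zero for polynomials of degree less than $n$.
- **(D2)** It equals $E[g^{(n)}(\zeta)]/n!$, where $\zeta$ is a convex combination of the nodes with weights uniform on the simplex (the Hermite–Genocchi formula).
- **(D3)** If $x_0$ differs from the other nodes, it equals $g(x_0)/\prod_{j\ge1}(x_0-x_j)+\tilde g[x_1,\dots,x_n]$, where $\tilde g(x)=g(x)/(x-x_0)$.

Let $K_a(y)$ be the divided difference of $z\mapsto e^{-(1-z)y}$ at $z_0,\dots,z_{b-1}$.

**Lemma 1.** *For $0<a<b$, we have $0\le K_a\le1$ and $K_a(y)=O(y^{b-1})$ as $y\to0$. Moreover,*
$$\eta\,\Delta(a)=\eta\,(r-1)+a\int_0^\infty h(y)K_a(ay)\,dy.\tag{9}$$

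*Proof.* By (D1) and (5),
$$K_a(y)=\sum_{m\ge0}u_m\frac{e^{-y}y^{m+b-1}}{(m+b-1)!},\qquad
\sum_{m\ge0}u_mt^m=\Big(1-\sum_{k<b}\frac{p_k}\eta t^{b-k}\Big)^{-1}.$$
Thus $(u_m)$ is a renewal sequence, so $0\le u_m\le1$. This gives the first two claims.

The function $h$ is integrable, with Laplace transform
$$h^*(s)=\frac{(1+s)G^*(s)-1}{s^2},\qquad h^*(0)=r-1 .$$
In particular, $h^*\equiv0$ if and only if $G$ is exponential. The last term of (9) equals $q[z_0,\dots,z_{b-1}]$, where
$$q(z)=a\,h^*(a-az)=\frac{(1+a-az)A(z)-1}{a(1-z)^2}.$$
Define
$$p(z)=\frac{(1+a-az)z^b-1-\eta(z-1)R(z)}{a(1-z)^2}.$$
The numerator has a double zero at $1$, because $\eta R(1)=b-a$. Hence $p$ is a polynomial of degree $b-1$ with leading coefficient $-1$. By (5),
$$q(z)-p(z)=\frac{\{z^b-A(z)\}\{W(z)-1-a+az\}}{a(1-z)^2}.$$
This vanishes at $z_1,\dots,z_{b-1}$ with their multiplicities, and its value at $1$ is $(b-a)(E[W]+a)/a$. By (D1), (D3) and (7),
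$$q[z_0,\dots,z_{b-1}]=-1+\eta\Big(\frac{E[W]}a+1\Big)=\eta\Delta-\eta(r-1).\qquad∎$$

Applying (D3) to $q$, and using $q(1)=a(r-1)$, we can also write (9) as
$$\eta\,\Delta(a)=\frac{b(r-1)}{R(1)}+\Phi(a),\qquad
\Phi(a)=\Big(\frac{q(z)}{z-1}\Big)[z_1,\dots,z_{b-1}].\tag{10}$$
For $b=1$, we have $R=1$, $\Phi=0$ and $\eta=1-a$. Therefore
$$\Delta(a)=\frac{r-1}{1-a}\qquad(b=1).\tag{11}$$

*Proof of Theorem 2.* (a) If $h\le0$ and $G$ is not exponential, then $r-1=\int h<0$. Now (9) gives $\Delta<0$. The NWUE case is symmetric.

(b) The ratio $F_i/f$ lies between $1$ and
$$\frac vf=\frac{v(a+\eta)}{av+1}.$$
This expression is increasing in $v$, and $v\ge r\ge1/2$. Hence
$$\frac{a+\eta}{a+2}\le\frac vf\le\frac{a+\eta}a\le1+\frac1a .$$
For $b\ge2$, (6) gives $\eta\ge1-a/2$, so the left side is at least $1/2$. For $b=1$, (11) gives $v=r/(1-a)$. Then $v/f=r/(ar+1-a)\ge\min(r,1)\ge1/2$.

(c) As $\lambda\uparrow b$, we have $F_i\to v(a)$. As $a\downarrow0$, (6) and (9) give
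$$\eta\to1,\qquad\Delta(a)\to r-1.\tag{12}$$
Hence $v\to r$ and $f\to1$. Constant $S$ has $r=1/2$, and $r$ can be arbitrarily large. ∎

### A.4 Proof of Theorem 3

Put $a=\lambda_H$. Different values of $\lambda_L$ give different weights in (1), so the hypothesis implies $T_H^{\rm del}\overset d=T_H^{\rm ns}$.

In both classless systems, arrivals are Poisson, no transaction overtakes another, and a confirmation time is independent of later arrivals. Under these conditions, the number present has generating function $E[e^{-a(1-z)T}]$, where $T$ is the confirmation time [17]. Hence $P(z)=Q(z)$, and (8) yields
$$Q(z)=\frac\eta{\eta+a-az}.$$
On the other hand, (5) and (7) give $aQ(z)\{A(z)-z^b\}=\eta R(z)\{1-A(z)\}$. Combining the two identities, we obtain on the closed unit disc
$$a(1-z^b)=\{1-A(z)\}B(z),\qquad B(z)=a+(\eta+a-az)R(z).$$

The polynomial $B$ has degree $b$ and leading coefficient $-a$. By (4), it vanishes at every $b$th root of unity other than $1$. Thus $B(z)=(1+z+\dots+z^{b-1})(\beta-az)$ for some $\beta$, and
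$$a(1-z)=\{1-A(z)\}(\beta-az).$$
Since $A'(1)=a$, we get $\beta=1+a$. Therefore $G^*(s)=1/(1+s)$ on $[0,a]$, and $G$ is exponential.

Conversely, let $G$ be exponential. The number of H-class transactions is then a Markov chain whose transition rates do not involve $\lambda_L$. An H-class arrival that finds $n$ of them waits for $\lfloor n/b\rfloor+1$ independent exponential times. ∎

## Appendix B. Proof of Theorem 4

Part (a) is (11). From now on, let $b\ge2$.

### B.1 Analytic Continuation in the Arrival Rate

Let $\Omega$ be the open unit disc with $[0,1)$ removed. We now allow every $a>0$ in $A(z)=G^*(a-az)$.

**Lemma 2.** *For every $a>0$, the function $z^b-A(z)$ has exactly $b-1$ zeros in $\Omega$. For $a<b$, they are $z_1,\dots,z_{b-1}$. With these zeros, the coefficients of $R$ and the right side of (10) are real-analytic on $(0,\infty)$. As $a\to0$, the zeros tend to the $b-1$ distinct $b$th roots of unity other than $1$. As $a\to\infty$, they tend to $0$.*

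*Proof.* We first show that zeros cannot approach $\partial\Omega$. Suppose that $a_n\to a\in(0,\infty)$, and that corresponding zeros $\zeta_n\in\Omega$ tend to $\zeta\in\partial\Omega$. By (4) and $A(0)>0$, we have $\zeta\in(0,1]$. Thus $\zeta_n$ is non-real for large $n$. The function
$$\psi_a(t)=E[e^{t(A-b)}]-1=e^{-bt}G^*(a-ae^t)-1\qquad(\operatorname{Re}t\le0)$$
has a second derivative that is jointly continuous in $(a,t)$, since $E[S^2]<\infty$. Now $\psi_{a_n}$ vanishes at the three distinct points $0$, $\log\zeta_n$ and $\log\bar\zeta_n$. By (D2), an average of $\psi_{a_n}''$ over their convex hull is zero. In the limit, an average of $\psi_a''$ over real points is zero. This is impossible, because $\psi_a''(t)=E[(A-b)^2e^{t(A-b)}]>0$ for real $t$.

Consequently, for $a$ in a compact interval, one fixed contour in $\Omega$ encloses all the zeros in $\Omega$. By the argument principle, their number is constant and their power sums are analytic in $a$. The coefficients of $R$ are then analytic, and so is
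$$\Phi(a)=\frac1{2\pi\mathrm i}\oint\frac{q(z)\,dz}{(z-1)R(z)}.$$
Also $R(1)\neq0$. For $a<b$, Jensen's inequality gives $A(x)\ge x^a>x^b$ on $(0,1)$. Hence all of $z_1,\dots,z_{b-1}$ lie in $\Omega$, and the constant number is $b-1$.

On the closed disc, $|A-1|\le2a$ and $|A'|\le a$. For small $a$ and $\omega^b=1$, the map $z\mapsto\omega A(z)^{1/b}$ is therefore a contraction of the closed disc into itself. Its fixed point is a zero of $z^b-A(z)$ and tends to $\omega$. For $\omega\ne1$, it lies in $\Omega$ by (4).

Finally, fix $\varepsilon\in(0,1)$. For large $a$, we have $A(\varepsilon)<\varepsilon^b$, since $S>0$. Convexity of $\psi_a$ and $\psi_a(0)=0$ then give $|A(z)|\le A(|z|)<|z|^b$ for $\varepsilon\le|z|<1$. ∎

Lemma 2 has two consequences. If $Z$ has an accumulation point in $(0,b]$, then the right side of (10) vanishes on $(0,\infty)$, and $Z=(0,b)$. Hence, whenever $Z$ is infinite, it contains a sequence tending to $0$. By (12) and (9), we then have
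$$r=1,\qquad\int_0^\infty h(y)K_a(ay)\,dy=0\quad(a\in Z).\tag{13}$$
This proves the assertion for $r\ne1$ in part (b).

### B.2 Even Block Size

The key fact is that, for even $b$ and small $a$, each Taylor remainder of $K_a$ has a fixed sign. For $n\ge b-2$, let $\rho_{n,a}$ be $K_a$ minus its Taylor polynomial of degree $n$ at $0$. Thus $\rho_{b-2,a}=K_a$. Put
$$e_{b-2}(y)=\min(y,1)^{b-1},\qquad e_n(y)=y^n\min(y,1)\quad(n\ge b-1).$$

**Lemma 3.** *Let $b$ be even and $n\ge b-2$. There are positive constants $c_n$, $C_n$ and $\delta_n$ such that*
$$c_ne_n(y)\le(-1)^n\rho_{n,a}(y)\le C_ne_n(y)\qquad(y>0,\ 0<a<\delta_n).$$

*Proof.* For small $a$, the nodes are distinct by Lemma 2, so
$$K_a(y)=\sum_{j=0}^{b-1}\frac{e^{-(1-z_j)y}}{\prod_{l\ne j}(z_j-z_l)} .$$
Here $z_0=1$, while $\operatorname{Re}(1-z_j)$ stays away from $0$ for $j\ge1$. As $a\to0$, the function $K_a$ and each of its derivatives therefore converge uniformly on $[0,\infty)$. By (D1), the limit is
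$$K_0(y)=\sum_{l\in L}\frac{e^{-y}y^l}{l!},\qquad L=\{b-1,\,2b-1,\,3b-1,\dots\}.$$
It follows that $\sup_{y>0}|\rho_{n,a}(y)-\rho_{n,0}(y)|/e_n(y)\to0$. For $y\le1$, use Taylor's theorem. For $y\ge1$, use the convergence of $K_a$ and of its Taylor coefficients. It is thus enough to prove the bounds for $a=0$.

The upper bound is immediate. For $n=b-2$, the lower bound holds because $K_0$ is positive, is asymptotic to $y^{b-1}/(b-1)!$ at $0$, and tends to $1/b$ at infinity.

Let $n\ge b-1$, and define
$$I_m(y)=\frac1{m!}\int_0^y(y-t)^me^{-t}\,dt.$$
The remainder of $e^{-y}$ after degree $m$ is $(-1)^{m+1}I_m(y)$. Every $l\in L$ is odd, because $b$ is even. Therefore
$$(-1)^n\rho_{n,0}(y)=\sum_{l\in L,\ l\le n}\frac{y^l}{l!}I_{n-l}(y)+(-1)^n\sum_{l\in L,\ l>n}\frac{e^{-y}y^l}{l!}.$$
The first sum is nonempty, and each of its terms is at least $\binom nlI_n(y)\ge I_n(y)$. Also $I_n/e_n$ is bounded below by a positive constant. This settles even $n$.

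For odd $n$, the second sum is at most $J(y)=\sum_{l\ge n+2}e^{-y}y^l/l!$. We have
$$J(y)<\sum_{l\ge n+1}\frac{e^{-y}y^l}{l!}=\frac1{n!}\int_0^yt^ne^{-t}\,dt\le I_n(y).$$
The last inequality follows by pairing $t$ with $y-t$, since $e^{-t}$ is decreasing. The continuous ratio $J/I_n$ tends to $0$ at both $0$ and $\infty$. Its supremum is therefore less than $1$, which gives the lower bound. ∎

*Proof of Theorem 4(b).* Let $b$ be even and suppose that $Z$ is infinite. Below, $a$ tends to $0$ within $Z$. We prove by induction that
$$\int_0^\infty y^m\bar G_e(y)\,dy<\infty,\qquad\int_0^\infty y^mh(y)\,dy=0\qquad(m\ge b-1).\tag{14}$$
We use the identity $\int\varphi\,\bar G=\int\varphi'\,\bar G_e$, valid for increasing absolutely continuous $\varphi$ with $\varphi(0)=0$.

Let $n\ge b-2$, and assume (14) for $b-1\le m\le n$. The Taylor polynomial of $K_a$ has no terms of degree below $b-1$. Hence (13) gives
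$$\int_0^\infty h(y)\rho_{n,a}(ay)\,dy=0.\tag{15}$$
Since $h=\bar G_e-\bar G$, Lemma 3 yields, with $D=C_n/c_n$,
$$\int_0^\infty\bar G_e(y)e_n(ay)\,dy\le D\int_0^\infty\bar G(y)e_n(ay)\,dy.\tag{16}$$

If $n\ge b-1$, dividing (16) by $a^{n+1}$ gives
$$\int_0^\infty\bar G_e(y)\,y^n\min(y,1/a)\,dy\le D(n+1)\int_0^\infty y^n\bar G_e(y)\,dy<\infty .$$
If $n=b-2$, put $X_a=\int_0^\infty\bar G_e(y)\min(y,1/a)^{b-1}dy$, which is finite. Then (16) gives
$$X_a\le D(b-1)\int_0^{1/a}y^{b-2}\bar G_e(y)\,dy\le D'+\tfrac12X_a,$$
where we split the integral at $y=2D(b-1)$, and $D'$ does not depend on $a$. Thus $X_a\le2D'$.

In both cases, monotone convergence gives $\int y^{n+1}\bar G_e<\infty$, and hence $\int y^{n+1}|h|<\infty$. Now $a^{-n-1}\rho_{n,a}(ay)$ is bounded in modulus by $C_ny^{n+1}$ and converges to $K_0^{(n+1)}(0)\,y^{n+1}/(n+1)!$. This coefficient is nonzero by the lower bound in Lemma 3. Dominated convergence in (15) gives $\int y^{n+1}h=0$, which completes the induction.

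By (14), $\int y^m\bar G_e=\int y^m\bar G=m\int y^{m-1}\bar G_e$ for $m\ge b-1$. Hence $\int y^m|h|=O(m!)$, and $h^*$ is analytic on $\operatorname{Re}s>-1$. Again by (14), its Taylor series at $0$ terminates, so $h^*$ is a polynomial. Since $h^*(s)\to0$ as $s\to+\infty$, we get $h^*\equiv0$. Thus $G$ is exponential, a contradiction. ∎

### B.3 Odd Block Size

*Proof of Theorem 4(c).* Suppose that $Z$ has an accumulation point in $(0,b]$. By Section B.1, $r=1$ and $\Phi\equiv0$ on $(0,\infty)$. Put $g(s)=h^*(s)/s$ and $s_j=a-az_j$. Since $q(z)/(z-1)=-a^2g(a-az)$, we obtain
$$g[s_1,\dots,s_{b-1}]=0\qquad(a>0).\tag{17}$$

*The case $b=3$.* No zero in $\Omega$ is real, because $A(x)>0>x^3$ for $x<0$. We may therefore take $s_1$ in the open first quadrant and $s_2=\bar s_1$. By Lemma 2, $s_1$ traces a continuous curve $\gamma$ from $0$ to $\infty$. By (17), $g$ is real on $\gamma$.

The curve $\gamma$ separates the two boundary half-axes of the quadrant. Let $U$ be the component of its complement in the quadrant that borders the positive real axis. The harmonic function $\operatorname{Im}g$ vanishes on $\partial U\setminus\{0\}$. It tends to $0$ at infinity because $h^*$ is bounded, and it is $o(1/|s|)$ at $0$ because $h^*(0)=0$.

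The function $\chi(s)=(\operatorname{Re}s+\operatorname{Im}s)/|s|^2$ is harmonic and at least $1/|s|$ in the quadrant. The maximum principle gives $|\operatorname{Im}g|\le\varepsilon\chi$ on $U$ for every $\varepsilon>0$. Hence $g$ is constant, and the constant is $0$. Thus $G$ is exponential, a contradiction.

*The case of condition (3).* Put $d(x)=G(x)-(1-e^{-x})$ and $H(y)=\int_0^yh$. Then $h(y)=d(y)+\int_0^yd$, so $H(y)\sim Cy^{\alpha+1}/(\alpha+1)$ as $y\downarrow0$. Since $H$ is bounded, we have $|H(y)|\le C'y^{\alpha+1}$ for all $y>0$.

The function $g$ is the Laplace transform of $H$. Apply (D2) to (17), substitute $x=ay$, and multiply by a power of $a$. This gives
$$\int_0^\infty a^{\alpha+1}H(x/a)\,x^{b-2}\,E\big[e^{-(1-\zeta)x}\big]\,dx=0,$$
where $\zeta$ is a random convex combination of $z_1,\dots,z_{b-1}$. As $a\to\infty$, we have $\zeta\to0$ uniformly, by Lemma 2. By dominated convergence, the left side tends to $C\,\Gamma(\alpha+b)/(\alpha+1)\ne0$. This is a contradiction. ∎
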